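# Obfuscated Gradient Descent on Non-Differentiable Convex Losses Settles in Three Dimensions and Can Cycle in Four

Claude

*Autonomous unpublished manuscript*

## Abstract

POLAR-SGD, proposed by Gade and Vaidya, hides gradients by multiplying them by signed weights and adding zero-sum vectors. It minimizes convex losses with Lipschitz gradients, however these perturbations are chosen within their constraints. We ask what the same perturbations can do when the losses have kinks. We determine exactly which loss values can persist in the limit and obtain a sharp bound on the resulting error. We then ask whether the loss at least settles, and find that the answer depends on the dimension. With at most three parameters, it converges almost surely for every convex Lipschitz objective. With four parameters, it can rise and fall forever, even with exact gradients, square-summable step sizes and arbitrarily small negative weights. Dithering the query point on the scale of the step size restores correctness in every dimension.

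## I. Introduction

In client-server learning, the gradients uploaded by a client can reveal its data. POLAR-SGD [1] responds by spreading each client's updates over several servers and several steps. Every upload is multiplied by a weight, which may be negative, and shifted by a vector. The weights need only add up to a fixed total between two consensus operations.

The correctness proof in [1] rests on a cancellation. Gradients evaluated at nearby points are nearly equal, so a negative weight on one is offset by a positive weight on another. Many convex losses, including the hinge loss and the absolute deviation, do not have this property. A client may then descend along the slope on one side of a kink and ascend along the slope on the other.

This paper asks where such a run goes. It is not hard to make it stall at a kink (Section VI). The main question is whether stalling is the worst outcome: *can admissible perturbations push a convex loss back uphill by a fixed amount, infinitely often, while the step size tends to zero?* We show that this is possible exactly when the model has at least four parameters.

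**Related Work:** Negative gradient weights are studied in [1], [2]. For non-differentiable losses, [1, Theorem 2] requires each client to compute one subgradient per step and to balance its weights within that step. Every subgradient then has positive net weight, so the situation above does not arise.

The general theory of subgradient methods uses differential inclusions [3] and a chain rule along curves [4], [5]. We use both ideas. That theory obtains convergence of the loss from a Sard-type condition on the critical values, which is either assumed or deduced from structure such as semialgebraicity. Rates are now known in the semialgebraic case [6]. Without a Sard condition, weaker conclusions are proved in [7].

Non-convergent subgradient sequences are constructed in [8], [9]. The closest example is that of Ríos-Zertuche [9], who closes a Whitney-type arc [10] with a return path in the plane. We borrow this layout. These examples are nonconvex, whereas our objective is convex, and we show that convexity excludes such behavior below dimension four.

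The signed update may be viewed as a method for the difference of convex functions $(1+\lambda)f-\lambda f$. The Morse–Sard theorem for such differences is a theorem about the plane [11]. We gain a dimension because the two functions are proportional. Our proof also uses Toland's duality [12], differences of Moreau envelopes [13], and a theorem of Bates [14].

**Contributions:**

- *Accuracy:* We characterize the losses on which every admissible run is correct, and give the exact worst-case error.
- *Dimension threshold:* The loss always converges when $D\le3$, and need not converge when $D\ge4$. The first statement rests on a Sard theorem for convex functions.
- *Repair:* A small random shift of the query point makes every admissible run correct.

## II. Problem Formulation

### A. Learning Problem

There are $C$ clients and $S$ servers. Client $h$ holds a convex Lipschitz function $f_h:\mathbb R^D\to\mathbb R$. The goal is to minimize $f=\sum_h f_h$ over a nonempty compact convex set $\mathcal X$. Let $L$ be a Lipschitz constant of $f$ and $R$ the diameter of $\mathcal X$. The optimal value is $f^*$ and the set of minimizers is $\mathcal X^*$.

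### B. Notation

We write $\mathcal P_{\mathcal X}$ for Euclidean projection, $N_{\mathcal X}$ for the normal cone, and $s_+=\max(s,0)$. Let $F$ equal $f$ on $\mathcal X$ and $+\infty$ elsewhere, so that $\partial F=\partial f+N_{\mathcal X}$.

A vector $p$ is an $\epsilon$-subgradient of a convex function $\varphi$ at $x$ if $\varphi(x')\ge\varphi(x)+\langle p,x'-x\rangle-\epsilon$ for all $x'$.

## III. Algorithm

### A. POLAR-SGD

Round $k\ge1$ starts with every server $J$ holding $x^J_{0,k}=x_k\in\mathcal X$. The servers take $\Delta$ steps and then average:

$$x^J_{i+1,k}=\mathcal P_{\mathcal X}\Big[x^J_{i,k}-\alpha_k\sum_h\big(W_{i,k}[J,h]\,g^{J,h}_{i,k}+d^{J,h}_{i,k}\big)\Big],\qquad x_{k+1}=\frac1S\sum_Jx^J_{\Delta,k}.\tag{1}$$

Here $g^{J,h}_{i,k}$ is a stochastic subgradient of $f_h$ at a query point $u$ in the convex hull of the servers' current models. This covers the basic variant of [1], where $u=x^J_{i,k}$, as well as its minimum-wait and client-averaged variants.

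**Assumption 1 (Perturbations).** There are constants $0<M\le\bar M$ and $Y$ such that, for all indices,

$$\sum_{i,J}W_{i,k}[J,h]=M,\qquad \sum_{i,J}|W_{i,k}[J,h]|\le\bar M,\qquad \sum_Jd^{J,h}_{i,k}=0,\qquad \|d^{J,h}_{i,k}\|\le Y.$$

These are the Symmetric Learning and Bounded Update Conditions of [1].

**Assumption 2 (Sampling and steps).** The stochastic subgradients have norm at most $G$. Given the past and the current weights and query points, the conditional mean of each is some element of $\partial f_h(u)$. The step sizes are deterministic, positive and non-increasing, with $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$.

A run satisfying both assumptions is *admissible*. The amount of negative weight allowed is measured by

$$\lambda=\frac{\bar M-M}{2M},\qquad \ell=\frac{\lambda}{1+\lambda}=\frac{\bar M-M}{\bar M+M}.$$

### B. Probe Rounds

Our examples use one simple kind of round of the basic variant, with $C=1$ and $S=\Delta=M=2$. Choose $v\in\mathbb R^D$ and $w\in[0,\lambda]$.

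1. In the first step both weights are zero, and $d^1=-d^2=v/\alpha_k$.
2. In the second step the weights are $2(1+w)$ and $-2w$, and $d^1=d^2=0$.

With exact gradients and inactive projections, this gives

$$x_{k+1}=x_k-\alpha_k\big[(1+w)\nabla f(x_k-v)-w\nabla f(x_k+v)\big].\tag{2}$$

A sequence of probe rounds satisfies Assumption 1 whenever the ratios $\|v\|/\alpha_k$ are bounded.

## IV. Main Results

Call $x\in\mathcal X$ *$\lambda$-stationary* if

$$0\in(1+\lambda)\partial f(x)-\lambda\,\partial f(x)+N_{\mathcal X}(x).\tag{3}$$

Equivalently, some $g\in\partial f(x)$ satisfies $\ell g\in\partial F(x)$. The set $\mathcal Z_\lambda$ of such points contains $\mathcal X^*$. It is compact, because $\partial f$ is bounded and both subdifferentials have closed graphs.

**Theorem 1 (Accuracy).** *Let $D$ be arbitrary.*

*(a) In every admissible run, with probability 1, all limit points of the sequence $f(x_k)$ lie in $f(\mathcal Z_\lambda)$. In particular,*

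$$\limsup_k f(x_k)-f^*\le\frac{\bar M-M}{\bar M+M}\,LR.\tag{4}$$

*(b) Let $S\ge2$. For every $x\in\mathcal Z_\lambda$, some admissible run has $x_k=x$ for all $k$. For suitable $f$ and $\mathcal X$, equality holds in (4).*

Thus, for $S\geq2$, all admissible runs approach $\mathcal X^*$ if and only if $\mathcal Z_\lambda=\mathcal X^*$. This holds when $\lambda=0$. It also holds whenever $f$ is differentiable, with no Lipschitz condition on its gradient.

The next two theorems give the dimension threshold.

**Theorem 2 (Settling).** *Let $D\le3$. In every admissible run, with probability 1, $f(x_k)$ converges and every limit point of $(x_k)$ is $\lambda$-stationary.*

**Theorem 3 (Cycling).** *Let $D\ge4$, $\lambda>0$ and*

$$\frac12<\gamma<\frac{D-1}{D+1}.$$

*There are a convex Lipschitz function $f$ on $\mathbb R^D$, a ball $\mathcal X$, and a deterministic admissible run of probe rounds with $\alpha_k=k^{-\gamma}$, such that $f(x_k)$ does not converge and $(x_k)$ has limit points outside $\mathcal Z_\lambda$. Every subgradient given nonzero weight is an exact gradient at a point where $f$ is differentiable.*

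For $D=4$, the permitted range is $1/2<\gamma<3/5$. Every $\gamma\in(1/2,1)$ is covered in a sufficiently high dimension.

Finally, put $K=\Delta C(\bar MG+Y)$.

**Theorem 4 (Repair).** *Suppose that, after the current weights are chosen, each query point $u$ is replaced by $u+\alpha_kZ$. Here $Z$ is freshly drawn with density proportional to $e^{-\|z\|/b}$, where $b>0$ and $\ell e^{2K/b}\le1$. Under Assumptions 1 and 2, $f(x_k)\to f^*$ with probability 1 in every dimension.*

## V. Analysis and Discussion

### A. Convergence Analysis

Three lemmas lead to Theorems 1 and 2. All proofs are in the appendix.

**Round Lemma:** We first collapse each round into a single update.

**Lemma 1.** *Put $\hat\alpha_k=M\alpha_k/S$. Every admissible run satisfies*

$$x_{k+1}=x_k-\hat\alpha_k(p_k-q_k+\xi_k),$$

*where $p_k,q_k,\xi_k$ are uniformly bounded and $\sum\hat\alpha_k\xi_k$ converges with probability 1. The vectors $p_k$ and $q_k$ are $O(\alpha_k)$-subgradients at $x_k$ of $(1+\lambda)F$ and $\lambda f$, respectively.*

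**Level Lemma:** A level can be crossed upward infinitely often only if it is a stationary value. The argument follows [3], [4].

**Lemma 2.** *For any sequence in $\mathcal X$ of the form in Lemma 1, with probability 1,*

$$[\liminf f(x_k),\ \limsup f(x_k)]\subseteq f(\mathcal Z_\lambda).$$

*Moreover, if $f(x_k)$ converges, then all limit points of $(x_k)$ lie in $\mathcal Z_\lambda$.*

**Sard Lemma:** In low dimensions, the stationary values cannot fill an interval.

**Lemma 3.** *If $D\le3$, then $f(\mathcal Z_\lambda)$ has Lebesgue measure zero.*

Theorem 2 follows at once: the interval in Lemma 2 has measure zero, so it is a single point.

### B. Cycling Analysis

Write $x=(y,z)$ with $y\in\mathbb R^{D-1}$. A convex function can have a kink along a curved hypersurface, and its restriction to that hypersurface need not be a convex function of $y$. A probe across the kink cancels the normal component of the gradient. The iterate then slides downhill within the hypersurface.

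We make the restricted loss a self-similar staircase. Downhill channels connect many small cubes, and each cube contains a smaller copy of the whole staircase. All the gain in height occurs inside arbitrarily small cubes.

Further kinks lie just above the hypersurface. Probing across them gives a sideways push that is strong enough to cross one small cube. The proof must keep the objective convex and complete each lap before the step size has decayed much. Convexity is what requires $D-1\ge3$ in this construction, and the lap time gives the bound on $\gamma$.

### C. Extensions and Future Work

Theorem 3 also applies to the minimum-wait variant, with $\Delta=3$. Split the second step of a probe in two. The client reads server 1 and then server 2, each time giving nonzero weight only to the server it has read.

Theorem 4 combines randomized smoothing [15] with the likelihood-ratio bound behind the Laplace mechanism [16]. The usual smoothing estimate is proportional to the step size divided by the smoothing radius, and that ratio does not vanish here. The proof instead shows that every point receives nonnegative net weight.

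Our results have three limitations. The perturbations in Theorem 3 are tailored to the loss, as Assumption 1 permits, and we do not prove cycling for independent, identically distributed perturbations. We do not claim that the range of $\gamma$ is optimal. Theorem 2 also does not assert that the iterates have a single limit point.

## VI. An Example

Stalling requires no tailoring from round to round. Let $D=1$, $\lambda>0$ and $f(x)=\max(\ell x,x)$. Take $\mathcal X$ to be a large interval, so that the minimizer is its left endpoint. Use probe rounds with $v=2\alpha_k$ and $w=\lambda$, which have the same perturbations in every round.

The bracket in (2) equals $1$ when $x_k>2\alpha_k$. It equals $(1+\lambda)\ell-\lambda=0$ when $0<x_k<2\alpha_k$. At $x_k=2\alpha_k$ it lies in $[0,1]$, whichever subgradient is returned.

From $x_1>0$, the iterates are therefore positive and non-increasing. Since $\sum\alpha_k=\infty$, their limit is $0$. The run converges to the kink although $f$ is strictly increasing.

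## VII. Conclusion

On non-differentiable convex losses, negative weights cost accuracy, and (4) gives the exact worst-case cost. In at most three dimensions the loss still settles at a stationary value. From four dimensions on it can cycle. Dithering the query point removes both effects.

## VIII. Appendix

### A. Proof of the Round Lemma (Lemma 1)

By (1), all server models and query points in round $k$ lie within $K\alpha_k$ of $x_k$. Since $f_h$ is Lipschitz, a subgradient at such a point is an $O(\alpha_k)$-subgradient at $x_k$.

Replace each stochastic subgradient $g$ by its conditional mean $\bar g$. Put $\xi_k=M^{-1}\sum W(g-\bar g)$, summed over all uploads in the round. These vectors are bounded martingale differences. Since $\sum\alpha_k^2<\infty$, the series $\sum\hat\alpha_k\xi_k$ converges with probability 1.

Let client $h$'s negative weights sum to $-M_h^-$. Its positive weights sum to $M+M_h^-$, so $M_h^-\le\lambda M$. Adding and subtracting $\lambda M-M_h^-$ times a subgradient at $x_k$ gives

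$$\sum_{i,J}W_{i,k}[J,h]\,\bar g^{J,h}_{i,k}=M\big[(1+\lambda)p^h-\lambda q^h\big].$$

Here $p^h$ and $q^h$ are convex combinations of bounded $O(\alpha_k)$-subgradients of $f_h$ at $x_k$, so they are such subgradients themselves.

Each projection subtracts $\alpha_k\mathbf n$, where $\mathbf n$ is a bounded normal vector to $\mathcal X$ at the new server model. Hence $\langle\mathbf n,x'-x_k\rangle\le O(\alpha_k)$ for all $x'\in\mathcal X$. The additive perturbations cancel in the average. The lemma follows with

$$p_k=(1+\lambda)\sum_hp^h+\frac1M\sum\mathbf n,\qquad q_k=\lambda\sum_hq^h.\qquad\square$$

### B. Proof of the Level Lemma (Lemma 2)

Fix an outcome on which the noise series converges. Put $t_k=\sum_{l<k}\hat\alpha_l$, and let $x(t)$ interpolate the values $x(t_k)=x_k$ linearly. Interpolate $p_k$ and $q_k$ by step functions.

Take any sequence $s_j\to\infty$ and shift these three functions by $s_j$. Along a subsequence, the paths converge uniformly on $[0,1]$ to a Lipschitz path $\bar x$ in $\mathcal X$, and the step functions converge weakly in $L^2[0,1]$ to functions $p,q$. The noise contribution vanishes, so $\dot{\bar x}=q-p$.

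Integrate the approximate subgradient inequalities over subintervals and pass to the limit, using countable dense sets of test points. This gives, for almost every $t$,

$$p(t)\in(1+\lambda)\partial F(\bar x(t)),\qquad q(t)\in\lambda\,\partial f(\bar x(t)).$$

The function $s\mapsto(1+\lambda)f(\bar x(s))-\langle p(t),\bar x(s)\rangle$ is then minimized at $s=t$. Thus $(1+\lambda)(f\circ\bar x)'=\langle p,\dot{\bar x}\rangle$ almost everywhere. In the same way, $\lambda(f\circ\bar x)'=\langle q,\dot{\bar x}\rangle$. Subtracting,

$$(f\circ\bar x)'=-\|\dot{\bar x}\|^2.\tag{5}$$

If $f\circ\bar x$ is constant, then $\bar x$ is constant and $p=q$, so $\bar x(0)\in\mathcal Z_\lambda$. This proves both assertions when $f(x_k)$ converges.

Otherwise, choose $\liminf f(x_k)<c<c'<\limsup f(x_k)$. There are times $s_j<s_j'$, with $s_j\to\infty$, such that $f(x(s_j))=c$, $f(x(s_j'))=c'$, and $f(x(t))\ge c$ between them.

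By (5), a corresponding limit path satisfies $f\circ\bar x\le c$ on $[0,1]$. Hence $s_j'>s_j+1$ far along the subsequence, which gives $f\circ\bar x\ge c$. The loss is therefore constant on this path, and $c\in f(\mathcal Z_\lambda)$. Compactness of $f(\mathcal Z_\lambda)$ supplies the endpoints of the interval. $\square$

### C. Proof of the Sard Lemma (Lemma 3)

We use Bates's theorem [14] in the following form: *the critical values of a function $\mathbb R^2\to\mathbb R$ with Lipschitz gradient have Lebesgue measure zero.* Adding dummy variables gives the same statement in lower dimensions.

The minimizers contribute only the value $f^*$. Let $x\in\mathcal Z_\lambda\setminus\mathcal X^*$, and choose $g\in\partial f(x)$ with $\ell g\in\partial F(x)$. Then $g\ne0$, and $\partial F(x)$ contains the segment from $\ell g$ to $g$.

Choose a signed coordinate vector $e$ with $\langle g,e\rangle>0$, and put

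$$\Pi=\{v:\langle v,e\rangle=1\},\qquad v_0=g/\langle g,e\rangle\in\Pi.$$

Because $\ell<1$, there are rationals $0<a<a'$ with $av_0,a'v_0\in\partial F(x)$. For $s\in\{a,a'\}$, define a finite convex function on $\Pi$ by

$$A_s(v)=\max_{x'\in\mathcal X}\big[\langle v,x'\rangle-f(x')/s\big].$$

At $v_0$, the maximum is attained by $x$. Thus $A_s(v_0)=\langle v_0,x\rangle-f(x)/s$, and the projection $\hat x$ of $x$ onto $e^\perp$ is a subgradient of both functions at $v_0$.

The Moreau envelopes

$$\tilde A_s(v)=\min_{v'\in\Pi}\big[A_s(v')+\tfrac12\|v-v'\|^2\big]$$

have Lipschitz gradients on $\Pi$. At $v_0+\hat x$, both minima are attained at $v_0$, so both gradients equal $\hat x$. This point is therefore critical for $\tilde A_{a'}-\tilde A_a$, with critical value

$$(1/a-1/a')f(x).$$

Since $\dim\Pi=D-1\le2$, Bates's theorem places $f(x)$ in a null set that depends only on $(e,a,a')$. There are countably many such triples. $\square$

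### D. Proof of Theorem 1

Lemmas 1 and 2 give the first assertion of (a). If $x\in\mathcal Z_\lambda$ and $x^*\in\mathcal X^*$, then the inclusion $\ell g\in\partial F(x)$ gives

$$f(x)-f^*\le\ell\langle g,x-x^*\rangle\le\ell LR.$$

This proves (4).

For (b), write (3) as $(1+\lambda)\sum_hp^h-\lambda\sum_hq^h+\mathbf n=0$, with $p^h,q^h\in\partial f_h(x)$ and $\mathbf n\in N_{\mathcal X}(x)$.

Start at $x$. In the first step of each round, client $h$ uses $p^h$ with weight $(1+\lambda)M$ for server 1, and $q^h$ with weight $-\lambda M$ for server 2. It chooses zero-sum additive perturbations that make its $S$ uploads equal. All other weights and perturbations are zero.

Every server receives a total of $-(M/S)\mathbf n$, and projection returns it to $x$. Equality in (4) holds for $\mathcal X=[-R,0]$, $f(x)=L\max(\ell x,x)$ and the stationary point $0$. $\square$

### E. Proof of Theorem 3

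#### Step 1: Parameters

Put $m=D-1\ge3$. Fix a smooth function $\omega$ supported in $[-1,1]$, with $|\omega|\le1$ and $\omega(s)=s$ for $|s|\le7/8$. For an integer $n$, set

$$\eta=2n^{-m},\qquad \kappa=\frac1{2n},\qquad \rho=\frac\eta\kappa=4n^{1-m},\qquad \sigma=\frac32\eta,\qquad \theta=\frac98\kappa.$$

Between successive levels of the construction, heights will scale by $\eta$, slopes by $\kappa$, and lengths by $\rho$.

Let $b_n=\log(8n^2)/\log(1/\sigma)$, which tends to $2/m$. Since $m\ge3$ and $\gamma<m/(m+2)$, we can fix $n$ so large that

$$\rho<\kappa,\qquad 4\sigma<1,\qquad \|\omega'\|_\infty\frac{\theta}{1-\theta}\le\frac12,\qquad \gamma b_n<1-\gamma.\tag{6}$$

Let $Q=[-1,1]^m$ and call $\frac12Q$ its *core*. Its *children* are the $n^m$ cubes $c+\rho Q$ whose centers have all coordinates in $\{(2i-1-n)/(2n):1\le i\le n\}$. Since $\rho<1/(2n)$, they are disjoint and lie in the interior of the core. Number them in any order.

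For a radius $r<1/16$ chosen below, the *entry gate* of $Q$ is the open ball of radius $r$ around $-\frac34e_1$. Its *exit gate* is the open ball of radius $2r$ around $\frac34e_1$.

Cores, gates and children of smaller cubes are defined by translation and scaling. The cube $Q$ has level $0$, and there are $n^{mj}$ cubes of level $j$.

#### Step 2: Downhill channels

Fix a smooth function $\beta$ with $\beta(s)=-s+2\operatorname{sgn}(s)$ for $|s|\ge1/4$, and put $B(y)=\beta(y_1)$. Gradient flow always means flow along the negative gradient.

**Lemma 4.** *There are $r\in(0,1/16)$ and smooth functions $\phi_0,\phi_1$ on $\mathbb R^m$ with the following properties.*

*(i) The function $\phi_0$ has compact support and equals $B$ on $Q$. Its gradient flow carries the closed exit gate of $Q$ into the entry gate, avoiding the core.*

*(ii) The function $\phi_1$ equals $B$ outside the core of $Q$. On each child $c+\rho Q$, it equals $\eta B((y-c)/\rho)$ plus a constant. Its gradient flow carries*

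- *the closed entry gate of $Q$ into the entry gate of the first child;*
- *the closed exit gate of each child but the last into the entry gate of the next;*
- *the closed exit gate of the last child into the exit gate of $Q$.*

*The trajectories in (ii) stay in the interior of $Q$ and avoid the cores of the children.*

*Proof.* We begin with (ii). Choose a smooth embedded curve that coincides with the $y_1$-axis outside a compact subset of the core's interior. Require it to pass once through each child, in order, and to follow the child's central axis in direction $e_1$ near that child. Since $m\ge3$, the connecting arcs can be chosen disjoint.

Parameterize the curve by arc length $s$. The prescribed function rises by $\beta(\frac12)-\beta(-\frac12)=3$ across the core. Across the children it rises by a total of $2\eta n^m=4$. Its derivative is negative at every junction with a connecting arc. We can therefore choose the constants on the children, and extend the prescribed values to a smooth function $\Phi(s)$, so that $\Phi'<0$ on all connecting arcs. The total drop on these arcs is $1$.

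In a thin tube around the curve, let $s(y)$ be the parameter of the nearest point and $\delta(y)$ the distance to it. Define

$$\phi_1=\Phi(s)+\tfrac12\chi(s)\delta^2,$$

where $\chi\ge0$ is smooth and supported in the interiors of the connecting arcs. This agrees with the prescribed formulas near the children and near the boundary of the core. After shrinking the tube, a partition of unity gives a global smooth function with all the required values.

Since $\nabla s$ is orthogonal to $\nabla(\delta^2)$, the gradient flow in the tube satisfies

$$\dot\delta=-\chi(s)\delta,\qquad \dot s=-\big(\Phi'(s)+\tfrac12\chi'(s)\delta^2\big)\|\nabla s\|^2.$$

Choose $\chi$ so that $\int\chi/|\Phi'|\,ds\ge2\log(4/\rho)$ on every connecting arc. On each gate-to-gate stretch listed in (ii), we have $\Phi'<0$, and $\|\nabla s\|\to1$ as $\delta\to0$. For small $r$, it follows that $\frac12|\Phi'|\le\dot s\le2|\Phi'|$ on these stretches whenever $\delta\le r$.

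A trajectory starts with $\delta\le r$, and $\delta$ never increases. When $s$ reaches the center of the next gate, $\delta\le\rho r/4$, so the trajectory is inside that gate. For small $r$, it also avoids the children's cores and the boundary of $Q$.

For (i), use a closed curve that crosses $Q$ along its axis and returns outside $Q$. Let the value decrease from $\beta(1)=1$ to $\beta(-1)=-1$ along the return arc. Apply the same tube construction, followed by a cutoff. $\square$

These finitely many passages are stable under discretization. By compactness of the closed gates and Gronwall's inequality, there are $\delta_0,T>0$ such that each passage is also made by every sequence

$$y_{k+1}=y_k-\tau_k\big(\nabla\phi_a(y_k)+\zeta_k\big),\qquad 0<\tau_k\le\delta_0,\quad \|\zeta_k\|\le\delta_0,\quad \sum\tau_k=\infty.\tag{7}$$

Here $a\in\{0,1\}$ as appropriate. The sequence reaches its target within total time $\sum\tau_k\le T$ and stays in the stated region until then. By considering the first exit, it suffices to verify (7) while the sequence is in that region.

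#### Step 3: The staircase

From now on, constants in $O(\cdot)$ may depend on $\lambda$ and on the objects already fixed. They do not depend on the level, the round, or the parameter $\varepsilon$ introduced below.

The function $\psi=\phi_1-B$ is supported in the core of $Q$. Define

$$\phi=\phi_0+\sum_{j\ge0}\psi_j,\qquad \psi_j(y)=\eta^j\sum_c\psi\big((y-c)/\rho^j\big),$$

where $c$ ranges over the centers of the level-$j$ cubes. We have $\|\nabla\psi_j\|=O(\kappa^j)$ and $\|\nabla^2\psi_j\|=O((\kappa/\rho)^j)$. In particular, $\phi$ is $C^1$ and Lipschitz.

By induction, on a level-$j$ cube the partial sum $\phi_0+\sum_{i<j}\psi_i$ equals $\eta^jB((y-c)/\rho^j)$ plus a constant. This gives three properties:

- **(P1)** On a level-$j$ cube, $\|\nabla\phi\|=O(\kappa^j)$.
- **(P2)** On that cube, outside its children's cores, $\phi$ equals $\eta^j\phi_1((y-c)/\rho^j)$ plus a constant.
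- **(P3)** Outside the core of $Q$, $\phi=\phi_0$.

#### Step 4: The convex loss

The level-$j$ cubes are the $m$-fold products of $n^j$ disjoint intervals of length $2\rho^j$. Let $I_j$ be the union of these intervals. With $c$ now ranging over their centers, put

$$\omega_j(y)=\sigma^j\Big(2-\sum_c\omega\big((y_1-c)/\rho^j\big)\Big),\qquad\text{so that}\quad \sigma^j\le\omega_j\le3\sigma^j.$$

Choose a bounded interval $I$ with $\operatorname{supp}\phi_0\subset I^m$. Let $H_0$ be a second antiderivative of

$$\mathbf 1_I+\sum_{j\ge0}(\sigma/\rho^2)^j\,\mathbf 1_{I_j}.$$

The $j$th summand has integral $2(n\sigma/\rho)^j=2(3/4)^j$. Hence $H_0$ is convex, $C^1$ and Lipschitz.

Put $H(y)=A\sum_{i=1}^mH_0(y_i)$. For a sufficiently large constant $A$, the Hessian contributed by $\mathbf 1_I$ dominates $-\nabla^2\phi_0$. Since $\sigma/\rho^2>\kappa/\rho$, the Hessian contributed by the $j$th summand also dominates both $-\nabla^2\psi_j$ and $\nabla^2\omega_j$, for every $j$. Passing to the limit in the partial sums shows that $H+\phi$ and all the functions $H-\omega_j$ are convex.

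For small $\varepsilon>0$ and $x=(y,z)\in\mathbb R^m\times\mathbb R$, define $U(x)=z+\varepsilon H(y)$ and

$$f=(U+\varepsilon\phi)+\frac2\lambda\,U_++\sum_{i\ge0}\Big(\frac34\Big)^i\big(U-\varepsilon\omega_i\big)_+.\tag{8}$$

Each term is convex, and the Lipschitz constants are summable. Thus $f$ is convex and Lipschitz. On the hypersurface $U=0$, it equals $\varepsilon\phi(y)$.

#### Step 5: One round

Suppose that $U(x_k)=0$. A *probe of index $j$* uses $v=4\varepsilon\sigma^je_D$ in (2).

At $x_k-v$, all positive parts in (8) vanish in a neighborhood. At $x_k+v$, the active ones are $U_+$ and exactly those with $i\ge j$, because $4\sigma<1$. So $f$ is differentiable at both points, with

$$\nabla f(x_k-v)=\varepsilon\nabla\phi+\nabla U,\qquad \nabla f(x_k+v)=\nabla f(x_k-v)+\Lambda_j\nabla U+\varepsilon P_je_1,$$

where

$$\Lambda_j=\frac2\lambda+\sum_{i\ge j}\Big(\frac34\Big)^i,\qquad P_j=-\sum_{i\ge j}\Big(\frac34\Big)^i\partial_1\omega_i(y_k).$$

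Since $\frac34\sigma/\rho=\theta$, we have $P_j=O(\theta^j)$ everywhere. On the *central slab* $|y_1-c_1|\le\frac78\rho^j$ of a level-$j$ cube, the first term of $P_j$ is exactly $\theta^j$. By (6), $P_j\ge\theta^j/2$ there.

Write $w=(1-\mu)/\Lambda_j$ with $|\mu|\le1/2$. Then $w_0\le w\le\lambda$, where $w_0=(4/\lambda+8)^{-1}$. With $V=\nabla\phi(y_k)-wP_je_1$, update (2) becomes

$$y_{k+1}=y_k-\varepsilon\alpha_k\big(V+\mu\nabla H(y_k)\big),\qquad z_{k+1}=z_k-\alpha_k\mu.$$

Because $H$ is Lipschitz,

$$U(x_{k+1})=-\alpha_k\mu+O\big(\varepsilon^2\alpha_k(\|V\|+|\mu|)\big).$$

The vector $V$ is uniformly bounded. For small $\varepsilon$, the continuous function $\mu\mapsto U(x_{k+1})$ therefore changes sign on $[-\frac12,\frac12]$. Choose $\mu$ to be a zero. Then $|\mu|=O(\varepsilon^2\|V\|)$, and

$$U(x_{k+1})=0,\qquad y_{k+1}=y_k-\varepsilon\alpha_k\big(V+O(\varepsilon^2\|V\|)\big).\tag{9}$$

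The index of each probe remains free.

#### Step 6: Sliding and pushing

To *slide* in a level-$i$ cube, use an index so large that $|P_j|\le\varepsilon^2\kappa^i$ everywhere. Rescale the cube to $Q$. By (P1) and (P2), equation (9) takes the form (7), with

$$\tau_k=\varepsilon\alpha_k(\kappa/\rho)^i,\qquad \|\zeta_k\|=O(\varepsilon^2).$$

Provided both quantities are at most $\delta_0$, each passage in Lemma 4(ii) is completed with $\sum\varepsilon\alpha_k\le T(\rho/\kappa)^i$. By (P3), the same holds for the return passage in Lemma 4(i), with $i=0$.

To *push* through a level-$j$ cube, use index $j$. On its central slab, the rescaled iterates satisfy

$$\hat y_{k+1}=\hat y_k+\tau_k(e_1+\zeta_k),\qquad \tau_k=\varepsilon\alpha_kwP_j/\rho^j,\qquad \|\zeta_k\|=O\big((8/9)^j+\varepsilon^2\big).$$

Fix $j_0$ so that $\|\zeta_k\|\le r/4$ for all $j\ge j_0$ and all sufficiently small $\varepsilon$. Suppose also that $\tau_k\le r/4$.

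Start in the entry gate, and stop when $\sum\tau_k$ first reaches $3/2$. Throughout, the distance from $(-\frac34+\sum\tau_k)e_1$ is less than $3r/2$. The iterates thus remain in the central slab and finish in the exit gate. Since $wP_j\ge w_0\theta^j/2$, this takes $\sum\varepsilon\alpha_k=O((\rho/\kappa)^j)$.

A *lap of depth $j\ge j_0$* crosses $Q$ from its entry gate to its exit gate and then slides back. Crossings are defined recursively:

- A level-$j$ cube is crossed by pushing.
- A cube of lower level is crossed by sliding to each child in turn, crossing that child, and finally sliding to its own exit gate.

All sliding probes in the lap are given index at least $j$. Since $1<\kappa/\rho<\theta/\rho$, all the conditions on $\tau_k$ hold if $\varepsilon\alpha_k(\theta/\rho)^j$ stays below a fixed small constant. The lap then satisfies

$$\sum_{\text{lap}}\varepsilon\alpha_k=O\Big(\sum_{i\le j}(n^m\rho/\kappa)^i\Big)=O\big((8n^2)^j\big).\tag{10}$$

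#### Step 7: Infinitely many laps

Start with $U(x_1)=0$ and the $y$-component of $x_1$ in the entry gate of $Q$. For a lap beginning in round $k$, choose the least depth $j\ge j_0$ with $\sigma^j\le\alpha_k$. Since $\alpha_k\le1$,

$$\sigma^j\le\alpha_k\le\sigma^{-j_0-1}\sigma^j.$$

Also $\sigma\theta/\rho<1$. One sufficiently small $\varepsilon$ therefore makes every lap valid.

By (10), the step sizes in this lap sum to $O(\varepsilon^{-1}k^{\gamma b_n})$, which is $o(k^{1-\gamma})$ by (6). Every sufficiently late lap consequently ends before round $2k$. Its additive perturbations have norm at most

$$4\varepsilon\sigma^j/\alpha_{2k}\le8\varepsilon.$$

The earlier laps contain finitely many rounds, so a single finite $Y$ bounds all additive perturbations.

The iterates and intermediate server models form a bounded set. Take $\mathcal X$ to be a ball containing its closure in the interior. Projections are then inactive, and the run is admissible.

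The run visits both gates of $Q$ infinitely often. We have $f(x_k)=\varepsilon\phi(y_k)<-\varepsilon$ in the entry gate and $f(x_k)>\varepsilon$ in the exit gate. Hence the loss does not converge.

Finally, take a limit point $(y,z)$ of the visits to the exit gate. There $U=0$ and $\nabla\phi=-e_1$. The series in (8) has gradient zero at this point, because each term vanishes nearby and the Lipschitz constants are summable. Every subgradient of $f$ there, and hence every vector in $(1+\lambda)\partial f-\lambda\partial f$, has the form $-\varepsilon e_1+s\nabla U$ for some real $s$.

The last coordinate of this vector is $s$, and for $s=0$ the vector is $-\varepsilon e_1$. It is therefore never zero. As the limit point is interior to $\mathcal X$, it is not $\lambda$-stationary. $\square$

### F. Proof of Theorem 4

Let $\nu$ be the density of $Z$. Before dithering, each query point has the form $x_k+\alpha_ka$ with $\|a\|\le K$. Therefore

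$$e^{-K/b}\nu(z)\le\nu(z-a)\le e^{K/b}\nu(z).$$

Repeat the proof of Lemma 1, now taking conditional means over $Z$ as well. Since $f_h$ is differentiable almost everywhere, client $h$ contributes

$$\int\nabla f_h(x_k+\alpha_kz)\,\pi(z)\,dz,\qquad \pi(z)=\sum_{i,J}W_{i,k}[J,h]\,\nu(z-a^{J,h}_{i,k}).$$

We have $\int\pi=M$ and $\pi\le\bar Me^{K/b}\nu$. Moreover,

$$\pi\ge\big[(M+M_h^-)e^{-K/b}-M_h^-e^{K/b}\big]\nu\ge0,$$

because $M_h^-/(M+M_h^-)\le\ell\le e^{-2K/b}$. Thus $\pi/M$ is a probability density with uniformly bounded first moment.

The gradient at $x_k+\alpha_kz$ is an $O(\alpha_k\|z\|)$-subgradient at $x_k$. The client's contribution is therefore $M$ times an $O(\alpha_k)$-subgradient of $f_h$ at $x_k$, and the conclusion of Lemma 1 holds with $\lambda=0$. Since $\mathcal Z_0=\mathcal X^*$, Lemma 2 gives $f(x_k)\to f^*$ with probability 1. $\square$
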